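\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stochastic domination in beta ensembles without matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic domination, beta ensembles, maximum principle}
\subjclass[2020]{60B20, 60E15}

\begin{abstract}
Baslingker proved that the suitably scaled largest point of the Hermite $\beta$-ensemble decreases stochastically when $\beta$ increases with $\beta n$ held fixed, and that the same is true of the Laguerre $\beta$-ensemble with fixed aspect ratio. That proof rests on the two matrix models of Dumitriu and Edelman. We prove the theorem directly from the joint densities, using only calculus and elementary probability. One integration by parts gives a three-term recurrence, and a first derivative test gives the comparison. The same argument applies to any two Laguerre ensembles whose parameters satisfy three explicit inequalities.
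\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\beta>0$. The Hermite and Laguerre $\beta$-ensembles are the random points $\lambda_1\geq\dots\geq\lambda_n$ whose densities are proportional, respectively, to
\begin{align}
&\prod_{i=1}^n e^{-\frac{\beta}{4}\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta, &&\lambda_i\in\mathbb{R},\label{eq:Hdensity}\\
&\prod_{i=1}^n \lambda_i^{\frac{\beta}{2}(\kappa-n+1)-1}e^{-\frac{\beta}{2}\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^\beta, &&\lambda_i>0,\label{eq:Ldensity}
\end{align}
where $\kappa>n-1$ is real. They extend the eigenvalue laws of Gaussian and Wishart matrices beyond $\beta=1,2,4$. Write $\lambda_1^{(n,H,\beta)}$ and $\lambda_1^{(n,\kappa,L,\beta)}$ for their largest points, and set
\[
H_{n,\beta}:=n^{2/3}\left(\frac{\lambda_1^{(n,H,\beta)}}{\sqrt n}-2\right),\qquad
L_{n,\kappa,\beta}:=(\kappa n)^{1/6}(\sqrt\kappa+\sqrt n)^{2/3}\left(\frac{\lambda_1^{(n,\kappa,L,\beta)}}{(\sqrt\kappa+\sqrt n)^2}-1\right).
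\]
With these normalizations, both converge in law to the Tracy--Widom distribution $TW_\beta$ as $n\to\infty$ \cite{RRV}. We write $X\succeq Y$ if $\P(X\leq t)\leq\P(Y\leq t)$ for all $t$.

\subsection{The comparison theorems:}
The purpose of this note is to give an elementary proof of the following result.

\begin{theorem}[Baslingker {\cite[Theorem 1]{B23}}]\label{thm:main}
Let $0<\beta_1<\beta_2$, and let $m,n$ be positive integers with $m\beta_1=n\beta_2$. Then
\begin{align}
\beta_1^{2/3}\,H_{m,\beta_1}&\ \succeq\ \beta_2^{2/3}\,H_{n,\beta_2},\label{eq:H}\\
\beta_1^{2/3}\,L_{m,m\kappa/n,\beta_1}&\ \succeq\ \beta_2^{2/3}\,L_{n,\kappa,\beta_2}.\label{eq:L}
\end{align}
Here $\kappa$ is any real number for which both Laguerre ensembles exist, that is, $m\kappa/n>m-1$.
\end{theorem}

Our argument gives a more general Laguerre statement at no extra cost. Inequality \eqref{eq:L} is a special case of it, and \eqref{eq:H} is a limiting case.

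\begin{theorem}\label{thm:general}
For $i=1,2$, let $n_i$ be a positive integer, $\kappa_i>n_i-1$ and $\beta_i>0$. If
\begin{equation}\label{eq:hyp}
\beta_1\leq\beta_2,\qquad \beta_1(n_1+\kappa_1)\geq\beta_2(n_2+\kappa_2),\qquad \beta_1^2\,n_1\kappa_1\geq\beta_2^2\,n_2\kappa_2,
\end{equation}
then $\beta_1\lambda_1^{(n_1,\kappa_1,L,\beta_1)}\succeq\beta_2\lambda_1^{(n_2,\kappa_2,L,\beta_2)}$.
\end{theorem}

\subsection{Size-biased Laguerre ensembles:}
Given a Laguerre ensemble, put
\[
\theta=\beta/2,\qquad a=\theta n,\qquad b=\theta\kappa,\qquad c=b-a+\theta>0,\qquad r_k=(a+k)(b+k).
\]
The points $\theta\lambda_i$, listed in uniformly random order as $x_1,\dots,x_n$, have density
\begin{equation}\label{eq:rho}
\rho(x)\ \propto\ \prod_{i=1}^n x_i^{c-1}e^{-x_i}\prod_{i<j}|x_i-x_j|^{2\theta},\qquad x\in(0,\infty)^n.
\end{equation}
Let $M=\max_i x_i$. Define polynomials $g_0=1,g_1,g_2,\dots$ by the formal power series
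\[
G:=\prod_{i=1}^n(1-ux_i)^{-\theta}=\sum_{k\geq0}g_k(x)\,u^k .
\]
By the binomial series, $g_k$ is homogeneous of degree $k$ and has positive coefficients. Let $z_k=\int g_k\rho$, let $\P_k$ be the probability measure with density $g_k\rho/z_k$, and set
\[
F_k(t):=\P_k(M\leq t)\quad(k\geq0),\qquad F_{-1}:=0.
\]
Thus $F_0$ is the distribution function of $\theta\lambda_1^{(n,\kappa,L,\beta)}$. We need two facts, proved in Section \ref{sec:props}.

\begin{proposition}\label{prop:rec}
For $k\geq0$, the function $F_k$ is continuously differentiable on $(0,\infty)$, satisfies $F_k\geq F_{k+1}$, and
\begin{equation}\label{eq:rec}
\theta\,tF_k'(t)=r_k\big(F_k(t)-F_{k+1}(t)\big)+kt\big(F_k(t)-F_{k-1}(t)\big),\qquad t>0.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:clt}
Let $\Phi$ be the standard normal distribution function. For fixed $n,\kappa,\beta$,
\[
\sup_t\big|F_k(t)-\Phi\big((t-k)/\sqrt k\big)\big|\to0\qquad\text{as }k\to\infty .
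\]
\end{proposition}

These facts explain the theorem. The two ensembles in \eqref{eq:L} have the same $a$ and $b$, so their recurrences differ only in the coefficient $\theta$ of the non-negative term $tF_k'$. This forces any violation of the ordering at $k=0$ to persist, undiminished, for all $k$. But by Proposition \ref{prop:clt} the difference between the two distribution functions tends to zero.

\subsection{Motivation and earlier work:}
Pedreira \cite{P22} compared the laws $TW_\beta$ for different $\beta$ by rescaling the stochastic Airy operator. Theorem \ref{thm:main} is a finite $n$ form of one endpoint of that comparison. It is used in \cite{BBBK} to transfer sharp tail estimates from one value of $\beta$ to another.

The proof in \cite{B23} couples, entry by entry, the tridiagonal and bidiagonal matrices of Dumitriu and Edelman \cite{DE02}. The later extension to sums of the largest points \cite[Proposition 1.7]{B26} uses the same matrices. The coupling step is very short. The substantial input is the theorem that these matrices have eigenvalue laws \eqref{eq:Hdensity} and \eqref{eq:Ldensity}. In \cite{DE02} this requires the parametrization of Jacobi matrices by spectral data, a formula for the Vandermonde determinant in terms of entries and eigenvectors, and Jacobian computations for both models. Our simplification is to remove this input. The proof below has no matrices, spectral theory or nonlinear change of variables, and it quotes no result about $\beta$-ensembles, not even their normalizing constants. We do not treat the extensions of the coupling to spiked models and to sums of points.

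The ingredients have precedents. Deriving recurrences for Selberg-type integrals through integration by parts is Aomoto's method \cite{A87}. Finite differential-difference systems for the largest eigenvalue go back to Davis; see Forrester and Kumar \cite{FK19}. The $g_k$ are multiples of the one-row Jack polynomials \cite{S89}, and \eqref{eq:div} below is a case of the known action of the Laguerre operator on Jack polynomials; see \cite{BF97}. The product $G$ occurs in the density of the rank-one spiked ensemble \cite{F13}. Accordingly, \eqref{eq:rec} is a discrete relative of the equation of Bloemendal and Vir\'ag \cite{BV13} for spiked Tracy--Widom laws, and of the finite $n$ equations surveyed by Rumanov \cite{R14}. The passage from Laguerre to Hermite is classical. We are not aware of an earlier use of such a recurrence to prove Theorem \ref{thm:main}.

\begin{remark}
Theorem \ref{thm:general} has content even when $\beta_1=\beta_2$. For all $\beta>0$, $n\geq2$ and $\kappa>n-1$ it gives
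\[
\lambda_1^{(n,\kappa,L,\beta)}\ \succeq\ \lambda_1^{(n-1,\kappa+1,L,\beta)} .
\]
For $\beta=2$ and $\kappa=n$, Basu and Ganguly \cite{BG23} obtained this from a theorem of Lyons on determinantal processes; see also \cite{T20}. An entrywise coupling of the bidiagonal matrices cannot give it, because the matrix for the right side has a $\chi_{\beta(\kappa+1)}$ entry, which no entry of the other matrix dominates.
\end{remark}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Write $\theta,r_k,F_k$ for the first ensemble and $\tilde\theta,\tilde r_k,\tilde F_k$ for the second. Since $r_k=k^2+(a+b)k+ab$, the hypotheses \eqref{eq:hyp} give $\theta\leq\tilde\theta$ and $r_k\geq\tilde r_k>0$. Set
\[
d_k:=F_k-\tilde F_k,\qquad \delta_k:=\sup_{t>0}d_k(t).
\]
We must show that $\delta_0\leq0$. Note that $\delta_{-1}=0$, and that $\delta_k\to0$ by Proposition \ref{prop:clt}.

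Suppose that $\delta_k>0$ and $\delta_k\geq\delta_{k-1}$ for some $k\geq0$. The function $d_k$ tends to $0$ at $0$ and at $\infty$, so it attains the value $\delta_k$ at some $t>0$. At this point $F_k'=\tilde F_k'\geq0$ and $d_k\geq d_{k-1}$. Subtracting the two recurrences \eqref{eq:rec} at $t$, and using $F_k\geq F_{k+1}$, we get
\begin{align*}
0\ \geq\ (\theta-\tilde\theta)\,tF_k'
&=r_k(F_k-F_{k+1})-\tilde r_k(\tilde F_k-\tilde F_{k+1})+kt\,(d_k-d_{k-1})\\
&\geq\tilde r_k\,(d_k-d_{k+1}).
\end{align*}
Hence $\delta_{k+1}\geq d_{k+1}(t)\geq d_k(t)=\delta_k$. If $\delta_0>0$, induction therefore gives $0<\delta_0\leq\delta_1\leq\delta_2\leq\cdots$, which contradicts $\delta_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two ensembles in \eqref{eq:L} have the same $a$ and the same $b$, so Theorem \ref{thm:general} shows that the variable $M$ of the first dominates that of the second. This proves \eqref{eq:L}, because
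\[
\theta^{2/3}L_{n,\kappa,\beta}=(ab)^{1/6}(\sqrt a+\sqrt b)^{2/3}\left(\frac{M}{(\sqrt a+\sqrt b)^2}-1\right).
\]

For \eqref{eq:H}, fix $n$ and $\beta$ in \eqref{eq:rho} and let $\kappa\to\infty$. With $\alpha=c-1$, the points $y_i=(x_i-\alpha)/\sqrt\alpha$ have density proportional to $\prod_i w_\alpha(y_i)\prod_{i<j}|y_i-y_j|^\beta$, where $w_\alpha(y)=0$ for $y\leq-\sqrt\alpha$, and otherwise
\[
w_\alpha(y)=\Big(1+\frac{y}{\sqrt\alpha}\Big)^{\alpha}e^{-\sqrt\alpha\,y}=\exp\left(-\int_0^y\frac{v\,dv}{1+v/\sqrt\alpha}\right).
\]
The last expression shows that $w_\alpha(y)\to e^{-y^2/2}$, and that $w_\alpha(y)\leq(1+|y|)e^{-|y|}$ for $\alpha\geq1$. By dominated convergence, $\max_i y_i$ converges in law to $\sqrt\theta\,\lambda_1^{(n,H,\beta)}$. Since $\alpha-b$ is constant, $(M-b)/\sqrt b$ has the same limit.

Apply this to the two ensembles in \eqref{eq:L}. They share $b$, and stochastic order is preserved by weak limits, so
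\[
\sqrt{\beta_1}\,\lambda_1^{(m,H,\beta_1)}\ \succeq\ \sqrt{\beta_2}\,\lambda_1^{(n,H,\beta_2)}.
\]
This is \eqref{eq:H}, because $\beta^{2/3}H_{n,\beta}=(\beta n)^{1/6}\big(\sqrt\beta\,\lambda_1^{(n,H,\beta)}-2\sqrt{\beta n}\big)$ and $m\beta_1=n\beta_2$.
\end{proof}

\section{Proof of Propositions \ref{prop:rec} and \ref{prop:clt}}\label{sec:props}

Write $\partial_i=\partial/\partial x_i$ and $D=\sum_i\partial_i$. The definition of $G$ gives $(1-ux_i)\partial_iG=\theta uG$. Consequently, for $i\neq j$,
\[
(x_i-x_j)\,\partial_i\partial_jG=\frac{\theta^2u^2(x_i-x_j)\,G}{(1-ux_i)(1-ux_j)}=\theta u\,(x_i\partial_i-x_j\partial_j)G.
\]
Taking the coefficient of $u^{k+1}$ in these two identities, we find for $k\geq0$ that
\begin{align}
\partial_ig_{k+1}&=\theta g_k+x_i\partial_ig_k,\label{eq:g1}\\
(x_i-x_j)\,\partial_i\partial_jg_{k+1}&=\theta\,(x_i\partial_i-x_j\partial_j)g_k.\label{eq:g2}
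\end{align}
Summing \eqref{eq:g1} over $i$ and using Euler's identity $\sum_ix_i\partial_ig_k=kg_k$ gives
\begin{equation}\label{eq:g3}
Dg_{k+1}=(a+k)\,g_k.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
At points with distinct positive coordinates,
\begin{align}
\frac1\rho\sum_i\partial_i\big(\rho\,x_i\partial_ig_{k+1}\big)
&=\sum_i\Big[\partial_i(x_i\partial_ig_{k+1})+(c-1-x_i)\,\partial_ig_{k+1}\Big]
+2\theta\sum_{i<j}\frac{(x_i\partial_i-x_j\partial_j)g_{k+1}}{x_i-x_j}\nonumber\\
&=D^2g_{k+2}+(c-\theta-1)\,Dg_{k+1}-(k+1)\,g_{k+1}\nonumber\\
&=r_k\,g_k-(k+1)\,g_{k+1}.\label{eq:div}
\end{align}
For the second line, \eqref{eq:g1} gives $\partial_i(x_i\partial_ig_{k+1})=\partial_i^2g_{k+2}-\theta\partial_ig_{k+1}$, and \eqref{eq:g2} turns the last term into $2\sum_{i<j}\partial_i\partial_jg_{k+2}$. The third line follows from \eqref{eq:g3} and $c-\theta=b-a$.

Let $Q_i(t)$ be the face $\{x_i=t\}$ of the cube $(0,t]^n$. (For $n=1$, integration over this face means evaluation at $t$.) The density of $M$ under $\P_k$ is
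\begin{equation}\label{eq:dens}
F_k'(t)=\frac1{z_k}\sum_i\int_{Q_i(t)}\rho\,g_k,
\end{equation}
which is continuous in $t>0$ by dominated convergence. Define also
\[
J_k(t):=\sum_i\int_{Q_i(t)}\rho\,x_i\partial_ig_k\ \geq\ 0,
\]
so that $J_0=0$. Multiply \eqref{eq:div} by $\rho$ and integrate over the cube. Since $c>0$ and $\theta>0$, the function $\rho\,x_i\partial_ig_{k+1}$ is absolutely continuous in $x_i\in[0,t]$ and vanishes at $x_i=0$. Its $x_i$-derivative is integrable over the cube, being bounded in absolute value by a constant times $\big(x_i^{c-1}+\sum_{j\neq i}|x_i-x_j|^{2\theta-1}\big)\prod_{l\neq i}x_l^{c-1}$. The fundamental theorem of calculus therefore gives
\[
J_{k+1}(t)=r_kz_kF_k(t)-(k+1)z_{k+1}F_{k+1}(t).
\]
As $t\to\infty$, the left side is $O(t^Ce^{-t})$ for some $C$, and so tends to $0$. Hence
\begin{equation}\label{eq:z}
(k+1)z_{k+1}=r_kz_k .
\end{equation}
It follows that, for all $k\geq0$,
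\begin{equation}\label{eq:J}
J_{k+1}=r_kz_k\,(F_k-F_{k+1}),\qquad J_k=kz_k\,(F_{k-1}-F_k).
\end{equation}
In particular $F_k\geq F_{k+1}$. Finally, multiply \eqref{eq:g1} by $\rho\,x_i$, integrate over $Q_i(t)$, where $x_i=t$, and sum over $i$. By \eqref{eq:dens}, the result is
\[
J_{k+1}=\theta t\,z_kF_k'+tJ_k .
\]
Substituting \eqref{eq:J} and dividing by $z_k$ gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Let $S=\sum_ix_i$. The density of $\P_k$ is $e^{-S}$ times a homogeneous function of degree $k+nb-n$. So under $\P_k$ the variable $S$ has the Gamma law with shape $k+nb$ and rate $1$, and $(S-k)/\sqrt k$ converges in law to $N(0,1)$ by the central limit theorem.

Since $\partial_ig_{k+1}\geq0$, Euler's identity and \eqref{eq:g3} give
\[
(k+1)\,g_{k+1}=\sum_ix_i\partial_ig_{k+1}\leq M\,(a+k)\,g_k .
\]
Integrating against $\rho$ and using \eqref{eq:z}, we get $\E_k[M]\geq b+k$. Thus the non-negative variable $S-M$ has mean at most $(n-1)b$ for every $k$. By Markov's inequality, $(M-k)/\sqrt k$ also converges in law to $N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous.
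\end{proof}

\end{document}
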